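# Analysis of tree backup without the behavior policy: exact approximation factor, optimal traces and adaptation

Claude

*Autonomous unpublished manuscript*

**Abstract**

We determine how much accuracy is lost in off-policy evaluation with linear features when the behavior policy is not known exactly. The criterion is the asymptotic ratio between a learner's error and the error of the best linear approximation. It is measured in the stationary $L^2$ norm, in the worst case over features and over finite MDPs of any size.

For every state-wise uncertainty set that leaves the probability of some target action undetermined, we compute the best ratio available to any learner that observes stationary trajectories. It is finite exactly when $\gamma^2(1+\chi^2)<1$, where $\chi^2$ is the supremum of the divergences allowed between the two policies. It is then attained by a tree-backup-type algorithm with suitable traces and no gradient correction. For $\chi^2$ balls, a second algorithm attains it without being told the radius.

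## 1 Tree backup with a partly known behavior policy

### 1.1 Definition

Tree backup [2] learns from multi-step off-policy returns without reading the behavior policy. Touati [1] derived its key matrix with linear features, observed that it can be unstable, and restored convergence by a saddle-point correction (see also [3]). These results do not say how accurate the limit is, or whether another method could do better with the same information. We therefore ask:

*How close to the best linear approximation can a learner come without knowing the behavior policy, and which traces get there?*

Fix a finite action set $\mathcal A$ and a discount $\gamma\in(0,1)$. A *problem* consists of a finite MDP, Markov target and behavior policies $\pi$ and $\mu$, a stationary distribution $D$ of the pairs $(x,a)$ under $\mu$, and features $\phi(x,a)\in\mathbb R^d$.

What is known about $\mu$ is described by a family $\mathcal K=(\pi_y,M_y)_{y\in Y}$. Each $\pi_y$ is a distribution on $\mathcal A$. Each $M_y$ is a nonempty set of distributions that are positive on the support of $\pi_y$. We consider all problems satisfying two assumptions.

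- **Assumption 1**: $|r|\le1$, $|\phi|\le1$, and $\Sigma=\mathbb E_D[\phi\phi^T]\succeq\sigma I$ with $\sigma>0$.
- **Assumption 2**: Each state $x$ carries a visible label $y$ such that $\pi(\cdot|x)=\pi_y$ and $\mu(\cdot|x)\in M_y$.

For example, the label may record $\pi(\cdot|x)$ and an estimate of $\mu(\cdot|x)$, with $M_y$ a neighborhood of that estimate. We call $\mathcal K$ *inexact* if some $M_y$ has two members that differ on the support of $\pi_y$.

Write $\rho=\pi/\mu$, with $0/0=0$. Let $\|\cdot\|$ be the norm of $L^2(D)$, and let $\Phi\theta=\phi^T\theta$. The best approximation error is
$$\varepsilon=\min_\theta\|\Phi\theta-Q^\pi\|.$$

A *learner* receives the state space, the features, the labels, and $n$ independent trajectories of $n$ transitions, each started from $D$. It may use any amount of computation and may return any function $\hat Q$. A factor $\alpha$ is *achievable* if, for every $d$ and $\sigma$, some learner satisfies
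$$\mathbb E\|\hat Q-Q^\pi\|\le\alpha\,\varepsilon+o(1)\qquad(n\to\infty)$$
uniformly over these problems. Let $\alpha^*(\mathcal K)$ be the infimum of the achievable factors. Uniformity prevents the learner from waiting until every state has been seen many times, which is the situation in which function approximation is needed.

Given trace coefficients $c_t=c(x_t,a_t)$, the semi-gradient algorithm makes one update per trajectory, starting from $\theta_0=0$:
$$\theta_{k+1}=\theta_k+\tau\,\phi(x_0,a_0)\sum_{t=0}^{n-1}\gamma^t\Big(\prod_{i=1}^tc_i\Big)\delta_t,\tag{1}$$
where $\delta_t=r_t+\gamma\,\mathbb E_\pi[\theta_k^T\phi(x_{t+1},\cdot)]-\theta_k^T\phi(x_t,a_t)$. Tree backup is $c=\lambda\pi$. The choice $c=\lambda$ is $Q^\pi(\lambda)$ [4], and the general form is from [5].

### 1.2 Main result

For a distribution $\mu$ on $\mathcal A$, write $\|f\|_\mu^2=\sum_a\mu(a)f(a)^2$. Let
$$\bar S^2=\sup_{y,\ \mu\in M_y}\|\pi_y/\mu\|_\mu^2=1+\sup_{y,\ \mu\in M_y}\chi^2(\pi_y\,\|\,\mu).$$

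A *pool* is a label $y$ with a finite list $\mu_1,\dots,\mu_\ell\in M_y$, repetitions allowed. Let $\bar\mu$ be the average of the list, $\rho_u=\pi_y/\mu_u$ and $\bar\rho=\pi_y/\bar\mu$. Define
$$s^2=\|\bar\rho\|_{\bar\mu}^2,\qquad h^2=\frac1\ell\sum_u\|\rho_u-\bar\rho\|_{\mu_u}^2=\frac1\ell\sum_u\|\rho_u\|_{\mu_u}^2-s^2.$$
Thus $s$ measures the mismatch that is visible in the pooled actions, and $h$ the mismatch that pooling hides. Let $\mathcal S$ be the closed convex hull of the points $(s^2,h^2)$ of all pools. On $\mathcal S$ we have $s\ge1$ and $s^2+h^2\le\bar S^2$.

**Theorem 1.** *Let $\mathcal K$ be inexact.*

*(a) If $\gamma\bar S\ge1$, then $\alpha^*(\mathcal K)=\infty$.*

*(b) If $\gamma\bar S<1$, then*
$$\boxed{\ \alpha^*(\mathcal K)^2=1+\max_{(s^2,h^2)\in\mathcal S}\frac{\gamma^2h^2}{(1-\gamma s)^2}.\ }$$
*Update (1) attains this factor, with remainder $O(\sqrt{\log n/n})$, for coefficients $c$ that depend only on the label and the action.*

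*The lower bounds already hold for $d=1$, even if the learner also knows the transition kernel.*

Two cases can be made explicit. In both we assume $|\mathcal A|\ge2$.

**Corollary 1.** *Let the target be arbitrary, and suppose it is known only that $\chi^2(\pi(\cdot|x)\,\|\,\mu(\cdot|x))\le\chi^2$ at every state, where $\chi>0$. Then:*

| Range | $\alpha^*$ | Optimal trace |
|---|---|---|
| $\chi^2\le\dfrac{1-\gamma}\gamma$ | $\sqrt{1+\dfrac{\gamma^2\chi^2}{(1-\gamma)^2}}$ | $c=1-\dfrac{\gamma\chi^2}{1-\gamma}$ |
| $\dfrac{1-\gamma}\gamma\le\chi^2<\dfrac{1-\gamma^2}{\gamma^2}$ | $\dfrac1{\sqrt{1-\gamma^2(1+\chi^2)}}$ | $c=0$ |
| $\chi^2\ge\dfrac{1-\gamma^2}{\gamma^2}$ | $\infty$ | none |

In the middle range, whole trajectories therefore give no better factor than one-step expected SARSA.

**Corollary 2.** *Let the target be deterministic. Suppose it is known only that $\mu$ takes the target action with probability in $[p_0,p_1]$, where $0<p_0<p_1\le1$. Then $\alpha^*$ is finite exactly when $p_0>\gamma^2$, and in that case*
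$$(\alpha^*)^2=1+\max_{p_0\le p\le p_1}\frac{\gamma^2(p_1-p)(p-p_0)}{p_0p_1(\sqrt p-\gamma)^2}.$$
*Tree backup itself attains this factor, with a trace parameter that is not restricted to $[0,1]$.*

**Note:** If $\mu$ is known exactly and $\bar S<\infty$, factor $1$ is achievable. It suffices to regress on importance sampling returns [2] truncated at a slowly growing length. So when $\gamma\bar S\ge1$, any uncertainty about the probability of a target action, however small, moves the factor from at most $1$ to $\infty$. This applies to gradient tree backup and to every method that estimates $\mu$.

The on-policy ancestor of Theorem 1 is the bound of Tsitsiklis and Van Roy [6]. Off-policy, Kolter [7] showed that the TD fixed point can be arbitrarily inaccurate. The bound for emphatic TD in [8] uses exact ratios and a reweighted norm.

The closest results are those of Mou, Pananjady and Wainwright [9] and of Amortila, Jiang and Szepesvári [10]. They prove lower bounds on approximation factors for learners that see independent single transitions, so they do not cover traces. The trajectory lower bounds of [11] concern sample size under realizability. Uncertainty sets for the behavior policy also appear in confounding-robust evaluation [12], where the goal is an interval for the return. To our knowledge, the optimal factor for trajectory data with an inexactly known behavior policy had not been determined.

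## 2 Optimal traces with linear value function approximation

### 2.1 Contraction

We write the trace as $c=\lambda\tilde\rho$, where $\lambda\in[0,1)$ and $\tilde\rho$ is a guess for $\rho$. Let $\|\cdot\|_x$ denote $\|\cdot\|_{\mu(\cdot|x)}$. The condition we need is that, for some $m<1$ and every state $x$,
$$\|\rho\|_x^2+\frac\lambda{1-\lambda}\|\rho-\tilde\rho\|_x^2\le\frac m{\gamma^2}.\tag{C}$$
Expanding the squares shows that the left side also equals
$$\lambda\|\tilde\rho\|_x^2+\frac{\|\rho-c\|_x^2}{1-\lambda}.\tag{2}$$
In particular, (C) gives $\gamma^2\|c\|_x^2\le\lambda m$.

All functions below are restricted to the support of $D$, which is closed under both policies. Define
$$Pf(x,a)=\mathbb E_\mu[f(x_1,a_1)\mid x_0=x,a_0=a],\qquad P^\pi f=P(\rho f),\qquad P^cf=P(cf).$$
Cauchy–Schwarz and stationarity give $\gamma\|P^c\|\le\sqrt{\lambda m}<1$. Let $\bar r$ be the mean reward and $T^\pi Q=\bar r+\gamma P^\pi Q$. As in [1, 5], the backup operator and the mean of the untruncated update are given by
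$$RQ=Q+(I-\gamma P^c)^{-1}(T^\pi Q-Q),\qquad A\theta+b=\mathbb E_D[\phi\,(R\Phi\theta-\Phi\theta)].$$

**Proposition 1.** *Assume (C), and put*
$$\eta^2=\frac{m(1-\lambda)}{1-\lambda m}<1,\qquad\kappa=\frac{m(1-\lambda)}{1-m}.$$
*Then $\theta^TA\theta\le-(1-\eta)\|\Phi\theta\|^2$ for all $\theta$, and $\theta^*=-A^{-1}b$ satisfies*
$$\|\Phi\theta^*-Q^\pi\|\le\sqrt{1+\kappa}\;\varepsilon.$$

*Proof.* Let $f=Q-Q^\pi$ and $g=RQ-Q^\pi$. Since $T^\pi Q-Q=(\gamma P^\pi-I)f$,
$$g=\gamma P\big(cg+(\rho-c)f\big).$$
At a next state $x'$, Cauchy–Schwarz, (2) and (C) give
$$\begin{aligned}
\gamma^2\Big(\sum_a\mu(a|x')\big[cg+(\rho-c)f\big](x',a)\Big)^2
&\le\gamma^2\big(\lambda\|\tilde\rho\|_{x'}\|g\|_{x'}+\|\rho-c\|_{x'}\|f\|_{x'}\big)^2\\
&\le m\big(\lambda\|g\|_{x'}^2+(1-\lambda)\|f\|_{x'}^2\big).
\end{aligned}$$
By Jensen's inequality and stationarity, $\|g\|^2\le m\lambda\|g\|^2+m(1-\lambda)\|f\|^2$. Hence $\|g\|\le\eta\|f\|$.

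The linear part of $R$ therefore has norm at most $\eta$, which gives the bound on $A$.

Let $\Pi$ be the orthogonal projection on the span of the features. Then $\Phi\theta^*=\Pi R\Phi\theta^*$, and the usual Pythagorean argument gives
$$\|\Phi\theta^*-Q^\pi\|^2=\varepsilon^2+\|\Pi(R\Phi\theta^*-Q^\pi)\|^2\le\varepsilon^2+\eta^2\|\Phi\theta^*-Q^\pi\|^2.$$
Finally, $1/(1-\eta^2)=1+\kappa$. ∎

### 2.2 Choice of the traces

Let $\mathcal K$ be inexact with $\gamma\bar S<1$. Then $\mathcal S$ is compact. Let $\kappa^*>0$ be the maximum in Theorem 1(b), attained at $(s_*^2,h_*^2)$. Set
$$m=\gamma s_*,\qquad\lambda=1-\frac{\gamma h_*^2}{s_*(1-\gamma s_*)}.\tag{3}$$
Substitution gives $m(1-\lambda)/(1-m)=\kappa^*$.

**Proposition 2.** *We have $\lambda\in[0,1)$. Moreover, each label $y$ has a vector $\tilde\rho_y$, vanishing outside the support of $\pi_y$, that satisfies (C) for every $\mu\in M_y$.*

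*Proof.* By the definition of $\kappa^*$, the function $\gamma s+\gamma h/\sqrt{\kappa^*}$ is at most $1$ on $\mathcal S$ and equals $1$ at $(s_*^2,h_*^2)$. It is differentiable there as a function of $(s^2,h^2)$. Since $\mathcal S$ is convex, its derivative toward any point of $\mathcal S$ is nonpositive, which reads
$$\frac{\gamma s^2}{s_*}+\frac{\gamma h^2}{\sqrt{\kappa^*}\,h_*}\le1.$$
Because $\sqrt{\kappa^*}h_*=(1-\lambda)s_*>0$, we have $\lambda<1$ and
$$s^2+\frac{h^2}{1-\lambda}\le\frac m{\gamma^2}\quad\text{on }\mathcal S,\tag{4}$$
with equality at $(s_*^2,h_*^2)$.

For a pool, $(s^2+h^2,0)$ is the average of the points of its one-element sublists. By linearity and closure, the map $(s^2,h^2)\mapsto(s^2+h^2,0)$ preserves $\mathcal S$. Applying (4) to $(s_*^2+h_*^2,0)$ gives $h_*^2\le h_*^2/(1-\lambda)$, so $\lambda\ge0$.

Now fix $y$, and let $J_\mu(\tilde\rho)$ be the left side of (C). It is continuous and convex in $\tilde\rho$. Let $\mathcal B$ be the compact box of vectors with $0\le\tilde\rho(a)\le\bar S^2/\pi_y(a)$ on the support of $\pi_y$, and $\tilde\rho(a)=0$ elsewhere.

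For every pool with label $y$, the vector $\bar\rho$ belongs to $\mathcal B$, and (4) gives
$$\frac1\ell\sum_uJ_{\mu_u}(\bar\rho)=s^2+h^2+\frac{\lambda h^2}{1-\lambda}\le\frac m{\gamma^2}.$$
For finitely many continuous convex functions on a compact convex set, the minimax theorem [13] states that
$$\min_{\mathcal B}\max_uJ_u=\max_p\min_{\mathcal B}\sum_up_uJ_u,$$
where $p$ ranges over probability vectors. Pools realize all rational $p$, and the inner minimum is continuous in $p$. Thus any finitely many of the closed sets $\{J_\mu\le m/\gamma^2\}$, $\mu\in M_y$, have a common point in $\mathcal B$. By compactness they all do. ∎

The optimal trace is therefore found in two steps. Equation (3) fixes $\lambda$, and a convex program in $|\mathcal A|$ variables fixes $\tilde\rho_y$.

### 2.3 Convergence result

Use the coefficients $c=\lambda\tilde\rho_y$, and write (1) as $\theta_{k+1}=\theta_k+\tau(\hat A_k\theta_k+\hat b_k)$. Here $C$ denotes constants depending only on $\mathcal K,\gamma,d,\sigma$.

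Successive conditioning gives $\mathbb E[(\gamma^t\prod_{i\le t}c_i)^2]\le m^t$. Hence $\hat A_k$ and $\hat b_k$ have second moments at most $C$, and their means are within $Cm^{n/2}$ of $A$ and $b$. Proposition 1 and $\varepsilon\le\|Q^\pi\|\le1/(1-\gamma)$ also give $|\theta^*|\le C$.

Put $\varrho=(1-\eta)\sigma$ and $e_k=\mathbb E|\theta_k-\theta^*|^2$. The trajectories are independent, so
$$e_{k+1}\le(1-2\tau\varrho)e_k+C(\tau m^{n/2}+\tau^2)(1+e_k).$$
Take $\tau=\log n/(\varrho n)$. For large $n$ the recursion gives $e_{k+1}\le(1-\tau\varrho)e_k+C\tau^2$, and hence $e_n\le C\log n/n$. We conclude that
$$\mathbb E\|\Phi\theta_n-Q^\pi\|\le\sqrt{1+\kappa^*}\;\varepsilon+C\sqrt{\log n/n}.$$
This proves the upper bound in Theorem 1(b).

## 3 Lower bound for all learners

We construct problems whose rewards look like pure noise to a learner that cannot tell the members of a pool apart. Hiding the behavior policy in a random labeling of a large state space is an idea of Robins and Ritov [14]. The hidden reward is then amplified along the trajectory by the visible part of the ratio.

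### 3.1 Definition of the problems

Take finitely many pools, indexed by $i$, with probabilities $p_i$. Let $(s^2,h^2)$ be the resulting convex combination of their points, and assume $h>0$. After repeating entries, all lists have a common length $\ell$. Write them as $(\mu_{i,u})_{u\in\mathbb Z_\ell}$, with labels $y_i$.

Draw $i\sim p$, then $u$ uniformly, then $a\sim\mu_{i,u}$. Put $\rho=\rho_{i,u}(a)$ and $\bar\rho=\bar\rho_i(a)$. Then
$$\mathbb E[\rho\mid i,a]=\bar\rho,\qquad\mathbb E[\rho\bar\rho]=\mathbb E[\bar\rho^2]=s^2,\qquad\mathbb E[\rho(\rho-\bar\rho)]=\mathbb E[(\rho-\bar\rho)^2]=h^2.\tag{5}$$

Fix integers $K,N\ge1$, and let $G_k=\sum_{l=0}^{k-1}(\gamma s)^l$, with $G_0=0$. A problem is indexed by a sign $\omega$ and by shifts $\zeta_1,\dots,\zeta_N\in\mathbb Z_\ell$.

- **States.** A state is $(k,W,i,j,b)$, with $0\le k\le K$, $W$ real, $j\le N$ and $b\in\mathbb Z_\ell$. Its label is $y_i$.
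- **Transitions.** If $k\ge1$, action $a$ sends $(k,W)$ to $(k-1,W\bar\rho_i(a)/s)$. If $k=0$, the next pair is $(K,\pm1)$ with a fair sign. At every step $i\sim p$ and uniform $j,b$ are drawn afresh and independently. Only finitely many values of $W$ occur.
- **Behavior.** The behavior policy is $\mu_{i,u}$, where $u=b+\zeta_j$.
- **Rewards.** The reward is $\pm1$, with mean $\omega\beta W(\rho_{i,u}(a)-\bar\rho_i(a))$, and is drawn independently of the next state. The constant $\beta>0$ is small enough that every mean lies in $[-1,1]$.
- **Feature.** The single feature is $WG_k\bar\rho_i(a)$, rescaled to be bounded by $1$.

For every $\zeta$, the variable $u$ is exactly uniform. Under the stationary distribution, $k$ is uniform, $\mathbb E[W^2\mid k]=1$, and $(i,u,a)$ is independent of $(k,W)$.

The constants $\beta$ and $\sigma>0$ do not depend on $N,\omega,\zeta$. For fixed $N$, the states, labels, feature and transition kernel do not depend on $\omega,\zeta$.

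### 3.2 Value function

We claim that
$$Q^\pi(x,a)=\omega\beta W\Big[(\rho-\bar\rho)+\frac{\gamma h^2}sG_k\bar\rho\Big].\tag{6}$$
The first term is the mean reward. If $k\ge1$, (5) shows that the expectation of the right side of (6) at the next state, under $\pi$, is
$$\omega\beta\,\frac{W\bar\rho}s\big[h^2+\gamma sh^2G_{k-1}\big]=\omega\beta\,\frac{W\bar\rho}s\,h^2G_k.$$
Multiplying by $\gamma$ gives the second term. If $k=0$, the expectation is zero because of the fair sign, and $G_0=0$. So (6) solves the Bellman equation.

The second term of (6) is a multiple of the feature, and by (5) the first term is orthogonal to it. Consequently $\varepsilon=\beta h$, and $q=\|Q^\pi\|$ satisfies
$$\frac{q^2}{\varepsilon^2}=1+\frac{\gamma^2h^2}{K+1}\sum_{k=0}^KG_k^2.\tag{7}$$
Neither $q$ nor $\varepsilon$ depends on $N,\omega,\zeta$.

### 3.3 Error of an arbitrary learner

**Proposition 3.** *Suppose the data contain $T$ states in total, and let $V=1/(1-\gamma)$. For every learner, some problem of Section 3.1 has*
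$$\mathbb E\|\hat Q-Q^\pi\|\ge q-\frac{2V^2T^2}{qN}.$$

*Proof.* Draw $\omega,\zeta_1,\dots,\zeta_N$ independently and uniformly. The visited indices $j$ are independent of these variables, and they are all distinct except with probability at most $T^2/N$.

Condition on a sequence of distinct indices. Each visited state then uses a fresh shift $\zeta_j$. Its $u$ is therefore uniform given $\omega$, the earlier data and the state itself. So the action has law $\bar\mu_i$. Given also the action, the reward has mean zero by (5), and is a fair sign.

It follows that the conditional law of the data does not depend on $\omega$. Also, the shifts of unvisited indices are independent of $\omega$ and the data jointly.

Clipping $\hat Q$ to $[-V,V]$ does not increase its error, so assume $|\hat Q|\le V$. By Cauchy–Schwarz,
$$\|\hat Q-Q^\pi\|\ge q-\langle\hat Q,Q^\pi\rangle/q.$$
Splitting the inner product according to $j$ gives
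$$\langle\hat Q,Q^\pi\rangle=\frac\omega N\sum_{j=1}^NI_j,$$
where $|I_j|\le V^2$ and $I_j$ is a function of $\hat Q$ and $\zeta_j$ only. Under the conditioning above, $\omega I_j$ has mean zero for every unvisited $j$. Hence
$$\mathbb E\langle\hat Q,Q^\pi\rangle\le V^2\,\frac{T^2+T}N\le\frac{2V^2T^2}N.$$
The claimed bound holds on average over $(\omega,\zeta)$, and therefore for some choice of them. ∎

For each $n$ we may take $N$ arbitrarily large without changing $\sigma$. Every achievable $\alpha$ thus satisfies $\alpha\ge q/\varepsilon$. Letting $K\to\infty$ in (7) gives
$$\alpha^2\ge1+\frac{\gamma^2h^2}{(1-\gamma s)^2}\quad\text{if }\gamma s<1,\tag{8}$$
and shows that no finite $\alpha$ is achievable if $\gamma s\ge1$.

Suppose $\gamma\bar S<1$. The right side of (8) is continuous on $\mathcal S$, and finite combinations of pools with $h>0$ are dense in $\mathcal S$. This proves the lower bound in Theorem 1(b).

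Suppose $\gamma\bar S\ge1$. Since $\mathcal K$ is inexact, some pool has hidden part $h_0^2>0$. Give it probability $t\in(0,1)$. Give probability $1-t$ to a one-element pool with $\gamma^2\|\rho\|_\mu^2\ge1-t$. The combination has $h^2=th_0^2$ and $\gamma s\ge1-t$, so every achievable factor satisfies
$$\alpha^2\ge\gamma^2h_0^2/t.$$
Letting $t\to0$ proves Theorem 1(a). ∎

### 3.4 The two explicit cases

*Proof of Corollary 1.* Put $S^2=1+\chi^2$, so that $\bar S=S$. Take $\pi$ uniform on two actions, and pool the behaviors $(\frac{1+t}2,\frac{1-t}2)$ and $(\frac{1-t}2,\frac{1+t}2)$, where $1/(1-t^2)=S^2$. This pool gives the point $(1,\chi^2)$, and either member alone gives $(S^2,0)$.

Thus $\mathcal S$ contains the segment $s^2+h^2=S^2$, $1\le s\le S$, and has no point above it. When $\gamma S<1$, the derivative of $(S^2-s^2)/(1-\gamma s)^2$ has the sign of $\gamma S^2-s$. Hence $s_*=\max(1,\gamma S^2)$.

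Substituting in Theorem 1 and (3) gives the factors in the table and the values of $\lambda$. The guess $\tilde\rho=1$ satisfies (C), because
$$\|\rho\|_x^2+\frac{\lambda}{1-\lambda}\|\rho-1\|_x^2\le1+\frac{\chi^2}{1-\lambda}=\frac m{\gamma^2}$$
in both ranges. ∎

*Proof of Corollary 2.* Here $\bar S^2=1/p_0$. Suppose a pool takes the target action with average probability $p$. Then $s^2=1/p$, and convexity of $1/p$ gives
$$h^2\le\frac{p_0+p_1-p}{p_0p_1}-\frac1p=\frac{(p_1-p)(p-p_0)}{p\,p_0p_1}.$$
Equality holds for pools supported on the two endpoints. The bound is concave in $s^2$, so it holds throughout $\mathcal S$. Substitution gives the formula.

In Proposition 2, $\tilde\rho_y$ vanishes off the target action, and its remaining entry solves the same problem for every label. So $c$ is a constant multiple of $\pi$. ∎

## 4 Adaptive tree backup

### 4.1 Derivation of the algorithm

The traces of Section 2 depend on $\mathcal K$, and a user who does not know $\mu$ may not know $\chi^2$ either. We now learn the trace from the data.

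The importance sampling trace is $w_t=\phi_t+\gamma\rho_tw_{t-1}$, where $\phi_t=\phi(x_t,a_t)$. We replace the unavailable vector $\rho_tw_{t-1}$ by its regression on observable quantities. This regression needs no ratios, because multiplying by $\rho_t$ inside an expectation is the same as averaging $a_t$ under $\pi$.

Recursive moment matching of off-policy weights also appears in [15]. The point here is that regressing on the previous trace, as well as on the features, gives the exact factor.

Fix bounded functions $c^{(1)},\dots,c^{(J)}$ of the label and the action. Let $\hat{\mathbb E}$ denote the average over the $n$ trajectories.

**Algorithm 1** Tree backup with learned traces, using $L\le n$ steps

1. Set $w_{-1}=0$ on every trajectory.
2. For $t=0,\dots,L-1$:
   - On every trajectory, form
   $$X_t(a)=\big(\phi(x_t,a),\ c^{(1)}(x_t,a)w_{t-1},\ \dots,\ c^{(J)}(x_t,a)w_{t-1}\big).$$
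   Put $X_t=X_t(a_t)$ and $\bar X_t=\sum_a\pi(a|x_t)X_t(a)$.
   - Compute $B_t=\big(\hat{\mathbb E}[X_tX_t^T]+I/L\big)^{-1}\hat{\mathbb E}[\bar X_tw_{t-1}^T]$.
   - Set $w_t=\phi_t+\gamma B_t^TX_t$.
3. Return
$$\hat\theta=\big(\hat{\mathbb E}[\phi_0\phi_0^T]+I/L\big)^{-1}\frac1L\sum_{t<L}\hat{\mathbb E}[w_tr_t].$$

### 4.2 Convergence analysis

**Theorem 2.** *There is a sequence $L_n\to\infty$, depending only on $\gamma$, $d$ and the functions $c^{(j)}$, with the following property. Fix any $\sigma>0$, $\lambda\in[0,1)$, $m<1$ and $\tilde\rho=\sum_j\xi_jc^{(j)}$. Uniformly over the problems satisfying Assumption 1 and (C),*
$$\mathbb E\|\Phi\hat\theta-Q^\pi\|\le\sqrt{1+\kappa}\;\varepsilon+o(1),\qquad\kappa=\frac{m(1-\lambda)}{1-m}.$$
*In particular:*

- *With $J=1$ and $c^{(1)}=1$, the algorithm attains every finite factor of Corollary 1 simultaneously, without knowing $\chi$.*
- *If $Y$ is finite and the $c^{(j)}$ are the indicators of the pairs $(y,a)$, it attains $\alpha^*(\mathcal K)$ for every inexact $\mathcal K$ with $\gamma\bar S<1$, without knowing the sets $M_y$.*

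*Proof.* First replace $\hat{\mathbb E}$ by $\mathbb E$, and call the output $\theta_L$. Norms of random variables are $L^2$ norms. Constants $C$ may depend on the parameters fixed in the statement, but not on $L$ or on the problem.

Fix $z$ with $z^T\Sigma z=1$, so that $|z|\le\sigma^{-1/2}$. Define
$$f_t=z^T\phi_t,\quad v_t=z^Tw_t,\quad g_t=\rho_tv_{t-1},\quad\beta_t=B_tz,\quad p_t=\beta_t^TX_t,\quad\nu_t=\gamma(p_t-g_t).$$
Then $\|f_t\|=1$ and $v_t=f_t+\gamma p_t$.

*Step 1: the regression.* The vector $w_{t-1}$ is determined before $a_t$, so $\mathbb E[\bar X_tv_{t-1}]=\mathbb E[X_tg_t]$. Thus $\beta_t$ minimizes $\|g_t-\beta^TX_t\|^2+|\beta|^2/L$. Its normal equations give
$$\mathbb E[X_t(g_t-p_t)]=\beta_t/L,\qquad\|g_t\|^2=\|p_t\|^2+\|g_t-p_t\|^2+2|\beta_t|^2/L.\tag{9}$$
By (C), $\gamma\|p_t\|\le\gamma\|g_t\|\le\sqrt m\,\|v_{t-1}\|$. Hence $\|v_t\|\le1/(1-\sqrt m)$ for all $t$. It follows from (9) that $|\beta_t|\le C\sqrt L$ and
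$$|\mathbb E[\phi_t\nu_t]|\le C/\sqrt L.\tag{10}$$

*Step 2: the residuals.* Comparing $\beta_t$ with $(0,\xi_1z,\dots,\xi_Jz)$ gives
$$\|g_t-p_t\|^2\le\|(\rho_t-\tilde\rho_t)v_{t-1}\|^2+C/L.$$
Multiply (C) at $x_t$ by $v_{t-1}^2$ and take expectations. Together with (9) and the last inequality, this yields
$$\gamma^2\|p_t\|^2+\frac{\|\nu_t\|^2}{1-\lambda}\le m\|v_{t-1}\|^2+\frac CL.$$
On the other hand, $(a+b)^2\le a^2/(1-m)+b^2/m$ gives
$$m\|v_t\|^2\le\frac m{1-m}+\gamma^2\|p_t\|^2.$$
Add these two inequalities and sum over $t<L$. The terms in $\|v_t\|^2$ telescope, and $v_{-1}=0$, so
$$\frac1L\sum_{t<L}\|\nu_t\|^2\le\kappa+\frac CL.\tag{11}$$

*Step 3: the estimate.* Write $Q_t=Q^\pi(x_t,a_t)$. The Bellman equation gives
$$\mathbb E[v_tr_t]=\mathbb E[v_tQ_t]-\gamma\mathbb E[g_{t+1}Q_{t+1}].$$
Let $b_L=\frac1L\sum_{t<L}\mathbb E[w_tr_t]$. Since $v_t-\gamma g_t=f_t+\nu_t$ and $g_0=0$,
$$z^Tb_L=\frac1L\sum_{t<L}\mathbb E[(f_t+\nu_t)Q_t]-\frac\gamma L\,\mathbb E[g_LQ_L].$$
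Decompose $Q^\pi=\Phi\theta^\circ+e$, where $e$ is orthogonal to the features, $\|e\|=\varepsilon$ and $|\theta^\circ|\le C$. Then $\mathbb E[f_tQ_t]=z^T\Sigma\theta^\circ$. By (10),
$$|\mathbb E[\nu_tQ_t]|\le\|\nu_t\|\,\varepsilon+C/\sqrt L.$$
Using (11), we obtain
$$|z^T(b_L-\Sigma\theta^\circ)|\le\sqrt\kappa\,\varepsilon+C/\sqrt L.$$
The supremum of the left side over $z$ is $\|\Phi(\Sigma^{-1}b_L-\theta^\circ)\|$. Replacing $\Sigma^{-1}$ by $(\Sigma+I/L)^{-1}$ changes the estimate by at most $C/L$. By Pythagoras,
$$\|\Phi\theta_L-Q^\pi\|\le\sqrt{1+\kappa}\,\varepsilon+C/\sqrt L.$$

*Step 4: sampling.* Fix $L$. Each $w_t$ is a linear combination of products of features and values of the $c^{(j)}$, with coefficients polynomial in $B_0,\dots,B_t$. By induction, $\hat\theta$ is a fixed function of finitely many empirical means of bounded variables, and $\theta_L$ is the same function of their expectations.

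This function is continuous on the compact set of possible means, because every inverted matrix is at least $I/L$. Uniform continuity and Chebyshev's inequality give $\mathbb E|\hat\theta-\theta_L|\to0$, uniformly over all problems of dimension $d$.

Choose $L_n\to\infty$ slowly enough that $L_n\le n$ and this error is at most $1/L_n$ for large $n$. This proves the main bound. The two special cases follow from Section 3.4 and Proposition 2. ∎

## 5 Future work

Our factor is a worst case over features. In the lower bound, $\sigma$ is fixed independently of $n$, but it decreases as the constructed factor approaches $\alpha^*$. When $\gamma\bar S\ge1$, we have not determined how the best factor grows as $\sigma\to0$.

Theorem 2 gives no explicit rate in $n$, and Algorithm 1 costs more than $O(d)$ per transition. It would be useful to have an online version that keeps both the adaptivity and the cost of tree backup. Other norms, and control, are not covered here.

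[1] A. Touati (2017) *Analysis of Tree backup algorithm: Tabular case, Linear Function approximation and gradient correction.* Manuscript.

[2] D. Precup, R. S. Sutton and S. Singh (2000) Eligibility traces for off-policy policy evaluation. *ICML.*

[3] A. Touati, P.-L. Bacon, D. Precup and P. Vincent (2018) Convergent Tree Backup and Retrace with function approximation. *ICML.*

[4] A. Harutyunyan, M. G. Bellemare, T. Stepleton and R. Munos (2016) Q(λ) with off-policy corrections. *ALT.*

[5] R. Munos, T. Stepleton, A. Harutyunyan and M. G. Bellemare (2016) Safe and efficient off-policy reinforcement learning. *NIPS.*

[6] J. N. Tsitsiklis and B. Van Roy (1997) An analysis of temporal-difference learning with function approximation. *IEEE Transactions on Automatic Control* 42:674–690.

[7] J. Z. Kolter (2011) The fixed points of off-policy TD. *NIPS.*

[8] A. Hallak, A. Tamar, R. Munos and S. Mannor (2016) Generalized emphatic temporal difference learning: bias-variance analysis. *AAAI.*

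[9] W. Mou, A. Pananjady and M. J. Wainwright (2023) Optimal oracle inequalities for projected fixed-point equations, with applications to policy evaluation. *Mathematics of Operations Research.*

[10] P. Amortila, N. Jiang and C. Szepesvári (2023) The optimal approximation factors in misspecified off-policy value function estimation. *ICML*, arXiv:2307.13332.

[11] Z. Jia, A. Rakhlin, A. Sekhari and C.-Y. Wei (2024) Offline reinforcement learning: role of state aggregation and trajectory data. *COLT.*

[12] N. Kallus and A. Zhou (2020) Confounding-robust policy evaluation in infinite-horizon reinforcement learning. *NeurIPS.*

[13] M. Sion (1958) On general minimax theorems. *Pacific Journal of Mathematics* 8:171–176.

[14] J. M. Robins and Y. Ritov (1997) Toward a curse of dimensionality appropriate (CODA) asymptotic theory for semi-parametric models. *Statistics in Medicine* 16:285–319.

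[15] X. Li and N. Jiang (2026) Q-MMR: off-policy evaluation via recursive reweighting and moment matching. arXiv:2605.06474.
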